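\documentclass[10pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Smoothed Stability Guarantees, One Feature at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed stability theorem of Jin, Xue, You, Goel, and Wong states that randomly masking a classifier, with each feature kept with probability $\lambda$, improves a lower bound on the stability rate of an explanation from $1-Q/\gamma$ to $1-\lambda Q/\gamma$. We prove it with a telescoping sum and Markov's inequality. The proof needs no spectral analysis of smoothing, no counting of perturbations, and no independence within the mask, and it replaces $Q$ by a quantity that can be exponentially smaller. One correction is necessary: the formula for $Q$ in the appendix of their paper omits some terms, and the theorem is false with that formula. We give a counterexample, show that the corrected $Q$ is the least valid bound of its form, and recover the printed bound whenever the original argument is valid.
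\end{abstract}

\section{Introduction}

Feature attributions explain a prediction by pointing to a small part of the input~\cite{lime,shap}. Such an explanation is hard to trust if the prediction changes once a few more features are revealed. Xue, Alur, and Wong~\cite{xue} showed that random masking, which they call MuS, gives worst-case guarantees against this failure. Jin et al.~\cite{jin} then introduced an average-case measure, the \emph{stability rate}.

The main theoretical result of~\cite{jin} is the theorem titled ``Smoothed Stability'' in their Section~4.1, which is made formal in their Appendix~B.2.\footnote{All references to~\cite{jin} are to the arXiv version.} It says that masking multiplies a bound on the rate of failure by the keep probability $\lambda$. Their argument, the only one we know of, works in the \emph{monotone basis} of Boolean functions. It diagonalizes the masking operator in this basis, bounds the failure rate by enumerating perturbations and re-indexing a triple sum, and then combines the two results.

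In this work, we observe that the factor $\lambda$ has a more elementary cause: \emph{adding a feature does nothing unless the mask keeps it}. Our contributions are the following.

\paragraph{A telescoping sum proves the theorem}
In Section~\ref{sec:proof}, we add the features of a perturbation one at a time and apply this observation to each step. This proves the theorem without any basis. Monotone weights enter only afterwards, to compare our bound with $Q$.

\paragraph{The simpler proof gives a stronger guarantee}
The argument also covers masks with dependent coordinates, including the derandomized masks of~\cite{xue}, to which the analysis of~\cite{jin} was not extended (see their Appendix~C.1). For scores in $[0,1]$, it replaces $Q$, which can be exponential in the perturbation radius $r$, by a quantity that is at most $r$.

\paragraph{The printed formula for $Q$ must be corrected}
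The main text of~\cite{jin} asks only that $Q$ depend on the monotone weights, and we prove that statement in full. Their appendix specifies a formula that leaves out interactions between selected and added features. That version is false, so we do not prove it as printed. Section~\ref{sec:Q} gives a counterexample and shows that our theorem covers every case that the original argument establishes.

\section{Background and Overview}
\label{sec:background}

We recall the definitions of~\cite{jin}, writing binary masks as subsets of $[n]=\{1,\dots,n\}$.

\subsection{Soft Stability}

Fix a classifier and an input. Let $h(S)\in\mathbb{R}$ be the score of the classifier when only the features in $S\subseteq[n]$ are visible. Fix also an explanation $\alpha\subseteq[n]$, an integer radius $r\ge0$, and a margin $\gamma>0$.

\begin{definition}[Stability Rate]
Let $\beta$ be uniform on $\Delta_r(\alpha)=\{S:\alpha\subseteq S\subseteq[n],\ |S\setminus\alpha|\le r\}$. The stability rate of $h$ at $\alpha$ is
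\[
  \tau_r(h,\alpha)=\Pr_\beta\bigl[\,|h(\beta)-h(\alpha)|\le\gamma\,\bigr].
\]
\end{definition}

This is the rate analyzed in Appendix~B.2 of~\cite{jin}. Their standing assumption is that a change of score by at most $\gamma$ preserves the prediction, with the same $\gamma$ before and after smoothing. Under this assumption, a lower bound on $\tau_r$ is a lower bound on the probability that the prediction is preserved.

\subsection{Smoothing and Monotone Weights}

\begin{definition}[Random Masking]
For $\lambda\in[0,1]$, a \emph{$\lambda$-mask} is a random set $Z\subseteq[n]$ with $\Pr[i\in Z]\le\lambda$ for every $i$. It defines the smoothed score
\[
  M_Zh(S)=\E_Z\,h(S\cap Z).
\]
We write $M_\lambda$ when $Z$ contains each feature independently with probability $\lambda$, which is the case treated in~\cite{jin}.
\end{definition}

\begin{definition}[Monotone Weights]
The weights $\widetilde h(T)$ are defined by the equations
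\begin{equation}\label{eq:weights}
  h(S)=\sum_{T\subseteq S}\widetilde h(T),\qquad S\subseteq[n],
\end{equation}
each of which determines $\widetilde h(S)$ from the weights of smaller sets. The expected absolute weight that a perturbation switches on is
\begin{equation}\label{eq:Q}
  Q=\E_\beta\sum_{T\subseteq\beta,\ T\not\subseteq\alpha}|\widetilde h(T)|
   =\sum_{T\not\subseteq\alpha}|\widetilde h(T)|\,\Pr_\beta[T\subseteq\beta].
\end{equation}
\end{definition}

\section{Smoothed Stability by Telescoping}
\label{sec:proof}

We first state and prove the theorem, and then describe what the argument gains.

\subsection{The Main Result and Its Proof}

\begin{definition}[Step Sizes]
For $\beta\in\Delta_r(\alpha)$, list the features of $\beta\setminus\alpha$ as $i_1<\dots<i_k$. Let $\beta_j=\alpha\cup\{i_1,\dots,i_j\}$, so that $\beta_0=\alpha$ and $\beta_k=\beta$. Define
\[
  \ell_j=\max_{U\subseteq\beta_{j-1}}\bigl|h(U\cup\{i_j\})-h(U)\bigr|,
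  \qquad \ell(\beta)=\ell_1+\dots+\ell_k,
  \qquad L=\E_\beta\,\ell(\beta).
\]
\end{definition}

\begin{theorem}[Smoothed Stability]\label{thm:main}
For every $h:2^{[n]}\to\mathbb{R}$ and every $\lambda$-mask $Z$,
\begin{equation}\label{eq:main}
  \tau_r(M_Zh,\alpha)\ \ge\ 1-\frac{\lambda L}{\gamma}\ \ge\ 1-\frac{\lambda Q}{\gamma}.
\end{equation}
In particular, both sides of the following implication always hold:
\begin{equation}\label{eq:implication}
  1-\frac{Q}{\gamma}\le\tau_r(h,\alpha)
  \quad\Longrightarrow\quad
  1-\frac{\lambda Q}{\gamma}\le\tau_r(M_\lambda h,\alpha).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\beta$. Passing from $h(\beta_{j-1}\cap Z)$ to $h(\beta_j\cap Z)$ changes nothing if $i_j\notin Z$, and changes the score by at most $\ell_j$ if $i_j\in Z$. Summing over $j$ and averaging over $Z$ gives
\begin{equation}\label{eq:telescope}
  |M_Zh(\beta)-M_Zh(\alpha)|\le\sum_{j=1}^k\ell_j\Pr[i_j\in Z]\le\lambda\,\ell(\beta).
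\end{equation}
Markov's inequality over $\beta$ now gives the first inequality of~\eqref{eq:main}.

For the second, let $U\subseteq\beta_{j-1}$. By~\eqref{eq:weights}, $h(U\cup\{i_j\})-h(U)$ is the sum of $\widetilde h(T)$ over the sets with $i_j\in T\subseteq U\cup\{i_j\}$. These sets are contained in $\beta_j$ but not in $\beta_{j-1}$, so none occurs for two values of $j$. Hence $\ell(\beta)\le\sum_{T\subseteq\beta,\,T\not\subseteq\alpha}|\widetilde h(T)|$, and averaging gives $L\le Q$.

The left side of~\eqref{eq:implication} is the case $Z=[n]$, $\lambda=1$, and the right side is the case of independent masking.
\end{proof}

\subsection{What the Argument Gains}

\paragraph{Smoothing needs no change of basis}
The only property of the mask that we used is $\Pr[i\in Z]\le\lambda$. We never expand the smoothed function, so we need neither its spectrum nor independence. We also never use that $\beta$ is uniform, so the theorem holds for any distribution of additive perturbations.

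\paragraph{The bound can be exponentially better}
If $h$ takes values in $[0,1]$, then each $\ell_j\le1$, and so $L\le r$. No such bound holds for $Q$. Take $\alpha=\emptyset$, $r=n$, and $h(S)=\ind[S\ne\emptyset]$. Then each $\ell_j=1$, while $\widetilde h(T)=(-1)^{|T|+1}$ for $T\ne\emptyset$. Therefore
\[
  L=n/2,\qquad Q=\sum_{T\ne\emptyset}2^{-|T|}=(3/2)^n-1.
\]

\section{The Formula for $Q$: Counterexample and Correction}
\label{sec:Q}

The proof of Theorem~\ref{thm:main} is complete and does not rely on this section. Here we explain why~\eqref{eq:Q} differs from the formula printed in~\cite{jin}, and why the change gives up nothing that their argument proves.

\subsection{Why the Printed Formula Fails}

The theorem ``Stability of Smoothed Functions'' in Appendix~B.2 of~\cite{jin} asserts~\eqref{eq:implication} for $[0,1]$-valued $h$, with $Q$ replaced by\footnote{The coefficient of a $k$-element set $T$ is given there as $|\Delta_r(\alpha)|^{-1}\sum_{j=k}^r\binom{n-|\alpha|-k}{j-k}$, which equals $\Pr[T\subseteq\beta]$. It is denoted there by $\Pr[|\beta\setminus\alpha|\ge k]$, which, read literally, is at least as large. Propositions~\ref{prop:counter} and~\ref{prop:recover} hold under either reading.}
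\[
  Q_0=\sum_{\emptyset\ne T\subseteq[n]\setminus\alpha}|\widetilde h(T)|\,\Pr_\beta[T\subseteq\beta].
\]
This is~\eqref{eq:Q} without the sets $T$ that meet both $\alpha$ and its complement. The omission comes from the identity
\begin{equation}\label{eq:printed}
  g(\beta)-g(\alpha)\overset{?}{=}\sum_{\emptyset\ne T\subseteq\beta\setminus\alpha}\widetilde g(T),
\end{equation}
which their proof applies to $g=M_\lambda h$. This identity fails in general. For $g(S)=\ind[\{1,2\}\subseteq S]$, $\alpha=\{1\}$, and $\beta=\{1,2\}$, its two sides are $1$ and $0$. The printed statement fails as well.

\begin{proposition}[Counterexample]\label{prop:counter}
Let $n\ge5$, $|\alpha|=4$, $r\ge1$, $\lambda=3/4$, and $\gamma=1/2$. There is a function $h:2^{[n]}\to\{0,1\}$ with
\[
  Q_0=0,\qquad \tau_r(h,\alpha)=1,\qquad
  \tau_r(M_\lambda h,\alpha)=\frac{1}{|\Delta_r(\alpha)|}\le\frac12.
\]
Thus~\eqref{eq:implication} is false with $Q_0$, or any multiple of $Q_0$, in place of $Q$.
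\end{proposition}

\begin{proof}
Let $h(S)=1$ exactly when $S\not\subseteq\alpha$ and $1\le|S\cap\alpha|\le3$. Since $h$ vanishes on all sets disjoint from $\alpha$, so do its weights, and $Q_0=0$. Since $h$ vanishes on all supersets of $\alpha$, we have $\tau_r(h,\alpha)=1$. Since $h$ vanishes on all subsets of $\alpha$, we have $M_\lambda h(\alpha)=0$. However, for every $\beta\supsetneq\alpha$,
\[
  M_\lambda h(\beta)
  =\bigl(1-\lambda^4-(1-\lambda)^4\bigr)\bigl(1-(1-\lambda)^{|\beta\setminus\alpha|}\bigr)
  \ge\frac{174}{256}\cdot\frac34=\frac{261}{512}>\frac12.
\]
So only $\beta=\alpha$ contributes to $\tau_r(M_\lambda h,\alpha)$.
\end{proof}

If predictions are made by thresholding the score at $1/2$, then $\gamma$ is the exact distance to the decision boundary for both $h$ and $M_\lambda h$. In this example, therefore, every nontrivial perturbation flips the smoothed prediction itself.

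\subsection{Why the Correction Loses Nothing}

We have $Q=Q_0$ whenever the omitted weights vanish, for instance when $\alpha=\emptyset$. More generally, Theorem~\ref{thm:main} yields the printed bound in every case where the original use of~\eqref{eq:printed} is justified.

\begin{proposition}[Recovering the Printed Bound]\label{prop:recover}
If~\eqref{eq:printed} holds for $g=M_\lambda h$ and all $\beta\in\Delta_r(\alpha)$, then $\tau_r(M_\lambda h,\alpha)\ge1-\lambda Q_0/\gamma$.
\end{proposition}

\begin{proof}
By~\eqref{eq:weights}, the hypothesis says that $g(\beta)-g(\alpha)=g(\beta\setminus\alpha)-g(\emptyset)$. Let $h_0$ be the restriction of $h$ to the ground set $[n]\setminus\alpha$. Restriction preserves weights and commutes with $M_\lambda$, and $\beta\setminus\alpha$ is uniform among the subsets of this ground set of size at most $r$. Hence $\tau_r(M_\lambda h,\alpha)=\tau_r(M_\lambda h_0,\emptyset)$. Apply Theorem~\ref{thm:main} to $h_0$ and the empty explanation, for which~\eqref{eq:Q} equals $Q_0$.
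\end{proof}

One might instead try to repair the bound with other coefficients on the weights. Any such repair is implied by Theorem~\ref{thm:main}, as we show next.

\begin{proposition}[Optimality of $Q$]\label{prop:optimal}
Fix $n$, $\alpha$, and $r$. Suppose that the numbers $c_T\ge0$ satisfy
\[
  \tau_r(h,\alpha)\ge1-\frac1\gamma\sum_{T\subseteq[n]}c_T|\widetilde h(T)|
  \qquad\text{for all $h:2^{[n]}\to[0,1]$ and $\gamma\in(0,1)$.}
\]
Then $\sum_Tc_T|\widetilde h(T)|\ge Q$ for every $h$.
\end{proposition}

\begin{proof}
For $T\not\subseteq\alpha$, take $h(S)=\ind[T\subseteq S]$. Its only nonzero weight is $\widetilde h(T)=1$, and $1-\tau_r(h,\alpha)=\Pr[T\subseteq\beta]$. Letting $\gamma\to1$ gives $c_T\ge\Pr[T\subseteq\beta]$.
\end{proof}

The factor $\lambda$ is also optimal. Take $r\ge1$, $i\notin\alpha$, and $h(S)=\ind[i\in S]$. For $0<\gamma<\lambda$ we have $1-\tau_r(M_\lambda h,\alpha)=\Pr[i\in\beta]=Q>0$, and the bound $\lambda Q/\gamma$ tends to this value as $\gamma\to\lambda$.

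\section{Related Work}

\paragraph{Certifying Explanations}
The stability rate and the form of the guarantee~\eqref{eq:implication} are due to Jin et al.~\cite{jin}. So is the idea of bounding the rate through Markov's inequality and absolute monotone weights. Their sampling-based certificates do not depend on~\eqref{eq:printed} and are unaffected by our correction.

\paragraph{Smoothing with Dependent Noise}
Xue, Alur, and Wong~\cite{xue} prove that masking with Bernoulli($\lambda$) marginals makes any $[0,1]$-valued score $\lambda$-Lipschitz. They build on Levine and Feizi~\cite{levine}, whose smoothing guarantee also depends only on the marginals of the noise. Inequality~\eqref{eq:telescope} is this Lipschitz argument with the worst-case step size $1$ replaced by $\ell_j$. Our observation is that this refinement already contains the smoothed stability theorem, because $L\le Q$.

\paragraph{Feature Interactions}
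Monotone weights are the dividends of Harsanyi~\cite{harsanyi}. Adding players in order, and writing a marginal contribution as a sum of dividends, are standard devices in the theory of the Shapley value~\cite{shapley}. Lengerich, Xing, and Caruana~\cite{lengerich} show that input dropout shrinks interactions exponentially in their order, which parallels the spectral contraction used in~\cite{jin}.

\section{Discussion and Conclusion}

\paragraph{Limitations}
Like the original statement, Theorem~\ref{thm:main} compares two lower bounds. Proposition~\ref{prop:counter} shows that the stability rate itself can fall under smoothing. Smoothing can also move the score at $\alpha$ toward the decision boundary, in which case the theorem should be applied with the smaller margin. Finally, the spectral argument of~\cite{jin} passes through a factor $\lambda^{|T|}$ on each weight before relaxing it to $\lambda$. Our proof bypasses this intermediate estimate, which fails for general $\lambda$-masks.

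\paragraph{Conclusion}
An added feature reaches the classifier with probability at most $\lambda$. Summing this fact over the added features and applying Markov's inequality proves the smoothed stability theorem, with the corrected $Q$, for independent and dependent masks alike.

\end{document}
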